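# Recovering K State-Dependent Utility Functions from Unlabelled Scores: Running-Time Exponent 2K ± O(1) under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the estimation step of multistage utility preference robust optimization in which $N$ consumption–score pairs with unrecorded states must be explained by $K$ concave utility functions. Liu, Chen and Xu solve it with a mixed-integer program, and we ask how far this can be improved. A dynamic program decides in $O(K^2N^{2K+1})$ operations whether the scores can be fitted exactly, or within a given uniform tolerance. Our main result is that the coefficient 2 is optimal under the strong exponential time hypothesis (SETH). For an absolute constant $c$ and every fixed $K\ge c$, exact fit cannot be decided in time $O(N^{2K-c})$. The problem is also W[2]-hard in $K$. Both lower bounds extend to approximating either of their two estimation programs within any factor. Without complexity assumptions, we show that for fixed $K$ a linear formulation of the polytope of exact state assignments can require $N^{1.16K-O(1)}$ inequalities. As a by-product, covering a planar point set, with collinear points allowed, by $K$ subsets in strictly convex position is W[2]-hard.

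*Key words:* preference robust optimization, state-dependent utility, preference elicitation, fine-grained complexity, extended formulation, convex cover number

## 1. Introduction

Preference robust optimization (PRO) evaluates a decision by the least favourable of a set of plausible utility functions. Armbruster and Delage [2] obtain the set from comparisons of lotteries, and Hu and Mehrotra [10] from moment-type conditions. Recent work develops methods for eliciting a single utility function, see for instance [3, 4].

In multistage problems the utility function may change with the state. Liu, Chen and Xu [14] show that state-dependent ambiguity sets make the PRO model time consistent. One of their sets is a Kantorovich ball around a nominal utility function for each state, estimated from the scores that the decision maker gave to past consumption levels. When the states behind the scores were not recorded, as in their out-of-sample tests, the scores must be divided among the states while the functions are fitted. They propose two programs for this purpose [14, EC.6.2], one of which they cast as a mixed-integer linear program with about $NK$ binary variables. The complexity of these programs is not analysed there.

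If the $K$ functions were affine, exact fitting would amount to covering points by lines, which takes time $f(K)N^{O(1)}$ [13]. For concave functions, the closest results concern points in convex position. Arkin et al. [1] prove that covering a planar set by $K$ subsets in convex position is NP-complete when $K$ is part of the input. Durocher et al. [7] prove NP-hardness of a related selection problem and solve it in polynomial time for fixed $K$. Kundu and Nandi [12] prove W[1]-hardness of covering points in $\mathbb R^3$ by $K$ disjoint convex planar polygons, and exclude exponents $o(\sqrt K)$ under the exponential time hypothesis (ETH). We know of no earlier lower bound on the exponent for covering planar points by concave curves or by subsets in convex position.

Our contributions are as follows.

First, we determine that exponent for the fitting problem up to an additive constant, assuming SETH. A sweep that remembers two points on each curve has exponent $2K+1$, and no algorithm has exponent $2K-c$ for $K\ge c$. The sweep is a routine extension of known methods [5, 7]. The lower bound is the main result.

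Second, we prove W[2]-hardness in $K$. This and the SETH bound apply to every multiplicative approximation of the two programs in [14]. W[2]-hardness also holds for the problem of Arkin et al., with strictly convex position required and collinear input points allowed.

Third, we bound unconditionally the cost of removing the binary variables. For fixed $K$, the worst-case size of a linear formulation of the exact assignments lies between $N^{1.16K-O(1)}$ and $O(N^{2K+1})$.

Several ideas in the proofs have precedents. Splitting the variables of a formula into groups is standard [17]. Passing a choice through repeated tests by monotone constraints appears in Lokshtanov, Marx and Saurabh [15]. Eppstein and Lokshtanov [8] encode choices by collinear points and place them greedily.

Section 2 states the models and the upper bound. Section 3 states the lower bounds, Section 4 describes the construction, and Section 5 discusses its scope. The proofs are in the Electronic Companion.

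## 2. Estimation with unobserved states

### 2.1. Models

Write $[n]=\{1,\dots,n\}$. Let $\mathscr U^c$ be the set of continuous, concave, non-decreasing functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$. The data are $N\ge2$ rational pairs $(x_i,y_i)$ with $0<x_1<\dots<x_N<1$ and $y_i\in[0,1]$.

**Definition 1 (Consistent assignment).** An assignment $\pi:[N]\to[K]$ is *$\eta$-consistent* if there are $u_1,\dots,u_K\in\mathscr U^c$ with $|u_{\pi(i)}(x_i)-y_i|\le\eta$ for all $i$. It is *exact* if it is $0$-consistent. The *assignment polytope* is the convex hull of the $N\times K$ incidence matrices of the exact assignments.

The problem (FIT) asks whether an exact assignment exists. In our notation, the best-fit and unbiased estimators of [14] solve

$$\min_{\pi,u}\ \sum_{i=1}^N\big(u_{\pi(i)}(x_i)-y_i\big)^2 \tag{BF}$$

and

$$\min_{\pi,u^L,u^C,u^U}\ \sum_{k=1}^K\max\{\mathsf d(u_k^C,u_k^U),\mathsf d(u_k^C,u_k^L)\}\quad\text{s.t.}\quad u^L_{\pi(i)}(x_i)\le y_i\le u^U_{\pi(i)}(x_i),\ i\in[N]. \tag{UB}$$

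Here $\mathsf d$ is the Kantorovich distance, and all functions are piecewise linear members of $\mathscr U^c$ with breakpoints among the $x_i$. Program (UB) supplies the centres and radii of the ambiguity balls. Each program has optimal value zero if and only if an exact assignment exists.

### 2.2. Reformulation by dynamic programming

A *linear formulation* of a polytope is a system of linear equations and inequalities whose solution set maps linearly onto it. Its *size* is the number of inequalities.

**Proposition 1.** *For given $\eta\ge0$, one can find an $\eta$-consistent assignment, or determine that there is none, in $O(K^2N^{2K+1})$ arithmetic operations. The assignment polytope has a linear formulation of size at most $2KN^{2K+1}$.*

## 3. Lower bounds

ETH states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\delta)n})$. We also use that Set Cover is NP-hard, and W[2]-hard in the number of chosen sets. See [6] for these notions.

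All our lower bounds come from simulating one problem.

**Definition 2 (Table problem).** We are given integers $r,m,M\ge2$, tables $\chi_{jg}:[M]\to\{0,1,2\}$ for $j\in[m]$ and $g\in[2r]$, and nonempty sets $Y_j\subset\{0,\dots,4r\}$. A vector $v\in[M]^{2r}$ is a *solution* if

$$S_j(v):=\sum_{g=1}^{2r}\chi_{jg}(v_g)\in Y_j\qquad\text{for all }j\in[m].$$

**Theorem 1 (Simulation).** *There is an absolute integer $c_0$ such that every table problem can be transformed, in time $(rmM)^{c_0}$, into $N\le M(rm)^{c_0}$ scores with $O(\log N)$-bit coordinates and the following properties for $K=r+c_0$.*

*(i) An exact assignment to $K$ states exists if and only if the table problem has a solution.*

*(ii) A face of the assignment polytope maps linearly onto the convex hull of the vectors $\big(\mathbb 1[S_j(v)=y]\big)_{j\in[m],\,y\in Y_j}$, where $v$ ranges over the solutions.*

Thus one additional state pays for two coordinates of $v$, while $N$ is only linear in $M$. These two features give the sharp exponent.

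**Theorem 2 (Running time).** *There is an absolute constant $c$ for which the following hold, even for data with $O(\log N)$-bit coordinates.*

*(i) (FIT) is NP-hard, and W[2]-hard in $K$.*

*(ii) Under ETH, (FIT) has no algorithm with running time $f(K)N^{o(K)}$.*

*(iii) Under SETH, for every fixed $K\ge c$, (FIT) has no algorithm with running time $O(N^{2K-c})$.*

*The same assertions hold for approximating (BF) or (UB) within any finite factor.*

The next result needs no complexity hypothesis.

**Theorem 3 (Linear formulations).** *For every fixed $K\ge c_0+2$ there are data sets with arbitrarily large $N$ for which every linear formulation of the assignment polytope has size at least $N^{1.16(K-c_0)}$.*

A planar set is in *strictly convex position* if each of its points is a vertex of its convex hull.

**Corollary 1 (Convex cover).** *Deciding whether $N$ planar points, among which collinear points are allowed, can be covered by $K$ subsets in strictly convex position is W[2]-hard in $K$. Under ETH it cannot be done in time $f(K)N^{o(K)}$.*

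## 4. Construction of the scores

Call a finite planar set *concave* if it lies on the graph of a concave function. We ignore monotonicity and normalization for now, since an affine map restores them at the end.

### 4.1. Wiring systems

The following intermediate problem uses only constraints that concavity can express.

**Definition 3 (Wiring system).** A wiring system has linearly ordered *stations*. Each of its variables is located at one station and has a nonempty finite list of rational values. The constraints, called *wires*, each join two different stations and are of two kinds.

- A *link* imposes $X\le\kappa X'$, where $\kappa>0$ is rational and $X$ is at an earlier station than $X'$.
- A *beam* has variables $A,B$ at its earlier station, variables $C,E$ at its later station, and a positive integer parameter $D$. It imposes
$$DA\le(D+1)B+C,\qquad B+(D+1)C\le DE. \tag{1}$$
One of $A$ and $E$ may be absent, together with the inequality that contains it.

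A station either is an end of exactly one beam and holds only that beam's variables, or is not an end of a beam and holds one variable. No two wires join the same pair of stations. Every variable is on a wire, and a variable on only one wire has a one-element list.

A *selection* takes one value from each list and is *feasible* if it satisfies all wires. The *degree* is the largest number of wires on a variable. The *width* is the largest number of wires whose closed intervals of stations have a common station. The *layout* is the system without its numerical data.

Inequalities (1) say that four points with heights $A,B,-C,-E$ and horizontal spacings $1,D,1$ form a concave set. A beam can therefore be carried by a single curve, and its two inequalities allow that curve to transmit two numbers.

**Lemma 1.** *For every table problem one can compute a layout with $O(rm)$ stations, width at most $r+O(1)$ and degree $O(1)$ with the following property. Given any beam parameters bounded by $\bar D$, one can compute link coefficients and lists of size $O(r\bar DM)$ such that the values of $m$ designated variables in feasible selections are exactly the vectors $(S_j(v))_{j\in[m]}$ of the solutions $v$. The running time and all numerators and denominators are polynomial in $rmM\bar D$.*

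### 4.2. Forcing the shapes of the curves

Scores carry no labels, so we must prevent the curves from exchanging roles. At the same time, their long edges must stay free to move slightly. We achieve both by prescribing support lines near the vertices.

Fix $\Lambda\ge2$ and $I=[-\Lambda,\Lambda]$. A *polygon* is a concave piecewise linear function $w$ on $I$ with slopes in $I$. Its two end points count as vertices, and distances to vertices are measured horizontally. Its support line of slope $s$ has intercept $w^*(s)=\max_{x\in I}(w(x)-sx)$.

**Lemma 2 (Rigidity).** *Let $w_1,\dots,w_K$ be polygons with $H$ edges in total, and let $\gamma_1,\dots,\gamma_K\in(0,1)$. Assume that for every $j$ and every edge of $w_j$, with slope $s$,*

*(R1) every other edge of any polygon has slope at distance more than $2\gamma_j$ from $s$;*

*(R2) $|w_k^*(s)-w_j^*(s)|>8\Lambda\gamma_j+\gamma_k^2$ for all $k\ne j$.*

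*Then there are sets $F_1,\dots,F_K$ with $O(K^2H)$ points in total, whose abscissas are distinct and avoid any prescribed finite set, such that the following hold.*

*(i) Suppose $\bigcup_kF_k$ is partitioned into classes lying on concave functions $u_1,\dots,u_K$ on $I$. After renumbering, $|u_k-w_k|\le4\Lambda\gamma_k$ on $[-\Lambda+1,\Lambda-1]$. Moreover, the slopes of $u_k$ and $w_k$ differ by at most $\gamma_k$ at distance at least $\gamma_k$ from the vertices of $w_k$. No renumbering is needed if $F_k$ is the $k$-th class for every $k$.*

*(ii) If $f_k$ is concave and $|f_k-w_k|\le\gamma_k^2$ on $I$, then some concave function through $F_k$ agrees with $f_k$ at distance at least $5\gamma_k$ from the vertices of $w_k$.*

### 4.3. Realization by points

We put the stations along a parabola and draw the wires as chords. Wires with disjoint intervals share a curve. Auxiliary curves, whose number depends only on the degree, visit the variables. At each variable they can cover all nearby points except one small cluster, and there is one candidate cluster for each list value. The wires of the variable must cover the omitted cluster, so they all read the same value.

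**Lemma 3 (Realization).** *Given a layout with $n$ stations, width $W$ and degree $\bar d$, one can compute beam parameters bounded by $n^{O(1)}$ with the following property. For any link coefficients and any lists, with $L$ entries in total, one can construct in polynomial time an integer $K\le W+4\bar d$ and $O(K^2\bar d^2L)$ points with distinct abscissas, including disjoint subsets $F_1,\dots,F_K$, such that:*

*(i) Every partition into $K$ concave sets determines a feasible selection. For partitions whose $k$-th class contains $F_k$ for all $k$, the indicator that a given variable takes a given value is a fixed sum of entries of the incidence matrix.*

*(ii) Every feasible selection is determined by a partition of the latter kind.*

*The coordinates have $O(\log Q)$ bits, where $Q$ bounds $L$ and the numerators and denominators of the data.*

## 5. Concluding remarks

We have shown that, under SETH, exact recovery of $K$ unobserved states has running-time exponent $2K$ up to an additive constant. The programs (BF) and (UB) inherit the lower bound, however they are reformulated.

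We have not optimized the constants $c_0$ and $c$, so the bounds say nothing about the cases $K=2,3$ tested in [14]. The hard instances have nearly coincident utility functions, and well-separated states may be easier to recover. Proposition 1 handles uniform score errors, but does not solve (BF) or (UB) exactly on noisy data. Finally, we leave open the gap between the coefficients $1.16$ and $2$ for linear formulations.

# Electronic Companion

## EC.1. Proof of Proposition 1

Let $p_0=(0,0)$, $p_{N+1}=(1,1)$ and $p_i=(x_i,y_i-\eta)$. Every concave polygonal path from $p_0$ to $p_{N+1}$ with vertices among these points is bounded by $1$, and hence belongs to $\mathscr U^c$. If $u_k$ fits class $k$ within $\eta$, so does the upper concave hull of $p_0$, $p_{N+1}$ and the $p_i$ of that class, because it lies below $u_k$. It therefore suffices to consider paths whose interior vertices belong to their own classes.

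Build a network with levels $0,\dots,N$. A node at level $i$ consists of $K$ pairs $(l_k,l_k')$ with $l_k\le i<l_k'$, the current edges of the paths. There are at most $N^{2K}$ nodes per level. An arc with label $k$ from level $i-1$ to level $i$ preserves all pairs other than the $k$-th and does one of two things:

- it preserves the $k$-th pair, whose segment passes vertically within $\eta$ of $(x_i,y_i)$;
- it replaces the $k$-th pair $(l,i)$ by a pair $(i,l')$ of no larger slope.

There are at most $2KN^{2K+1}$ arcs. The label sequences of paths from level $0$ to level $N$ are exactly the $\eta$-consistent assignments, so graph search gives the algorithm. Unit flows are convex combinations of these paths, and summing the flow over arcs with a given level and label gives the formulation, as in [16]. $\square$

## EC.2. Proof of Lemma 1

**Step 1. A system with linear side constraints.** Arrange blocks $(j,i)$, with $j\in[m]$ and $0\le i\le r$, in lexicographic order. Block $(j,i)$ contains, in order:

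- if $j>1$, the later end $(C,E)$ of a beam from block $(j-1,i)$;
- separate stations for variables $a=a_{ji}$ and $b=b_{ji}$ and, if $i\ge1$, for $z=z_{ji}$ and $z'=z'_{ji}$;
- if $j<m$, the earlier end $(A,B)$ of a beam to block $(j+1,i)$.

After block $(j,r)$, put a variable $S_j$ with list $Y_j$. At most $r+1$ of these beams span any station.

For $i\ge1$, the variables $a,b$ have list $[M]$. The lists of $z$ and $z'$ are $\{3v+\chi_{j,2i-1}(v):v\in[M]\}$ and $\{3v+\chi_{j,2i}(v):v\in[M]\}$. For $i=0$, let $a\in\{-rM,\dots,0\}$ and $b=0$. Beam variables range over the integers of absolute value at most $3r\bar DM$.

Within each block, for the variables present, impose

$$A=b-a,\quad B=b,\quad C=-b-Da,\quad E=-b-(D+1)a,$$
$$0\le z-3a\le2,\qquad0\le z'-3b\le2,$$

where $D$ belongs to the arriving beam. For each $j$, impose

$$\sum_{i=0}^ra_{ji}=0,\qquad S_j=\sum_{i=1}^r(z_{ji}-3a_{ji}+z'_{ji}-3b_{ji}).$$

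By substitution, (1) becomes

$$0\le b_{j+1,i}-b_{ji}\le D(a_{ji}-a_{j+1,i}).$$

Thus no $a_{ji}$ increases with $j$. Their sum over $i$ is constant, so neither $a_{ji}$ nor $b_{ji}$ depends on $j$. Put $v_{2i-1}=a_{ji}$ and $v_{2i}=b_{ji}$ for $i\ge1$. The lists of $z,z'$ then force $S_j=S_j(v)$. Conversely, every solution $v$ gives values satisfying all constraints.

Write each equation as two inequalities. Every variable occurs in at least two and at most $O(1)$ side inequalities. The variables of one inequality lie at different stations, and only $O(1)$ side inequalities span any station.

**Step 2. Replacing side inequalities by wires.** Consider $\sum_{l=1}^p\alpha_lX_l\le\alpha_0$, with nonzero integers $\alpha_1,\dots,\alpha_p$ and the variables in station order. Let $R=O(r\bar DM)$ bound the absolute values of its terms, partial sums and right side. Introduce variables $Z_0\in\{0\}$, $Z_p\in\{\alpha_0\}$ and $Z_l\in\mathbb Z\cap[-R,R]$ for $0<l<p$. The inequality is equivalent to solvability of

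$$Z_{l-1}+\alpha_lX_l\le Z_l,\qquad l\in[p]. \tag{2}$$

Put $Z_0$ at a new station in the gap before $X_1$. Then, for $l=1,\dots,p$, insert the two stations of a new beam followed by a station for $Z_l$, always after $Z_{l-1}$.

If $\alpha_l>0$, insert them in the gap after $X_l$, omit $A$, and add the links

$$Z_{l-1}\le B,\qquad\alpha_lX_l\le(D+1)C,\qquad DE\le Z_l.$$

Let $B$, $(D+1)C$ and $DE$ range over $\mathbb Z\cap[-R,R]$.

If $\alpha_l<0$, insert them in the gap before $X_l$, omit $E$, and add the links

$$Z_{l-1}\le DA,\qquad(D+1)B\le Z_l,\qquad C\le|\alpha_l|X_l.$$

Let $DA$, $(D+1)B$ and $C$ range over $\mathbb Z\cap[-R,R]$.

In both cases $D$ is the parameter of the new beam, all links point forward, and the four wires can be satisfied exactly when the $l$-th inequality in (2) holds. The wires of step $l$ lie between the gap before $X_{\max(l-1,1)}$ and the gap after $X_l$. Hence all replacements together add $O(1)$ to the width.

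The structural conditions of Definition 3 hold by construction. The layout depends only on the signs of the coefficients, and so does not depend on the beam parameters. $\square$

## EC.3. Proof of Lemma 2

**Step 1. Marked slopes.** Let $v_k=w_k-\gamma_k^2$. At an edge slope $s$ of $w_j$, condition (R2) gives $|v_k^*(s)-v_j^*(s)|>7\Lambda\gamma_j$ for $k\ne j$. The function $v_k^*-v_j^*$ is piecewise linear with breakpoints at the edge slopes of $w_j$ and $w_k$, and is nonzero there. It therefore has at most $H+1$ zeros.

For each edge $e$ of each $w_j$, with slope $s$, mark two slopes

$$\sigma_e^+\in[s+\gamma_j/2,\,s+\gamma_j],\qquad\sigma_e^-\in[s-\gamma_j,\,s-\gamma_j/2],$$

avoiding all these zeros. By (R1), they are consecutive among the marked slopes, and no marked slope is an edge slope. At every marked slope the $K$ intercepts $v_k^*$ are distinct. Since each $v_k^*$ is $\Lambda$-Lipschitz,

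$$|v_k^*(\sigma_e^-)-v_j^*(\sigma_e^-)|>5\Lambda\gamma_j\qquad(k\ne j). \tag{3}$$

**Step 2. Flags.** At each vertex of $v_k$, take the marked slopes whose support lines touch there. There is at least one. Join segments of equal width with these slopes, in decreasing order, into an arc of small total width $\zeta<\min_j\gamma_j$. Translate the arc so that its ends lie on the two sides adjacent to the vertex, where one side is vertical at $\pm\Lambda$. The arc cuts off the corner.

Call its segment of slope $\sigma$ the *flag* $(k,\sigma)$. The line of this flag has intercept $v_k^*(\sigma)-O(\Lambda\zeta)$. Let $F_k$ contain $2K+1$ points in the relative interior of each flag of $v_k$, with abscissas as required.

**Step 3. Proof of (i).** Each flag has three points in some class, which we call its *owner*. The line of the flag is a support line of the owner's function. For small $\zeta$, the $K$ flag lines of a given slope are distinct, so their owners are distinct.

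Let $\sigma>\sigma'$ be consecutive marked slopes, and suppose one class owns $(j,\sigma)$ and $(k,\sigma')$. This defines a permutation $j\mapsto k$. A point of the first flag lies on or below the line of the second. If $v_j$ has no edge slope between $\sigma'$ and $\sigma$, its two support lines touch the same vertex, and so

$$v_k^*(\sigma')\ge v_j^*(\sigma')-O(\Lambda\zeta).$$

Otherwise $(\sigma,\sigma')=(\sigma_e^+,\sigma_e^-)$ for an edge $e$ of $v_j$, whose width is at most $2\Lambda$, and

$$v_k^*(\sigma')\ge v_j^*(\sigma')-2\Lambda\gamma_j-O(\Lambda\zeta).$$

For small $\zeta$, distinctness in the first case and (3) in the second imply $v_k^*(\sigma')\ge v_j^*(\sigma')$. A permutation that lowers none of $K$ distinct numbers is the identity. We may therefore number the classes so that class $k$ owns every flag of $v_k$.

For each edge $e$ of $v_k$, the function $u_k$ has contact points on the flags $(k,\sigma_e^+)$ and $(k,\sigma_e^-)$, within $\zeta$ of the ends of $e$. Between them its slopes lie in $[\sigma_e^-,\sigma_e^+]$, which is the claim about slopes. Between its first and last contact points it follows that

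$$|u_k-w_k|\le2\Lambda\gamma_k+\gamma_k^2+O(\Lambda\zeta)\le4\Lambda\gamma_k.$$

**Step 4. Proof of (ii).** Let $G_k$ be the minimum of the flag lines of $v_k$, and put $u_k=\min(f_k,G_k)$. The flags lie on $G_k$, and there $G_k\le v_k\le f_k$. Thus $u_k$ passes through $F_k$.

Every flag line lies on or above the polygon with its corners cut off, and its slope differs from each edge slope of $v_k$ by at least $\gamma_k/2$. At distance at least $5\gamma_k$ from the vertices, it therefore exceeds $v_k$ by at least $(\gamma_k/2)(4\gamma_k)$. At such points $G_k\ge w_k+\gamma_k^2\ge f_k$. $\square$

## EC.4. Proof of Lemma 3

We choose a bounded number of small parameters in succession. Constants in $O(\cdot)$ may depend on earlier choices. Encoding lengths are checked in Step 8.

**Step 1. Stations.** Represent the stations by positive integers $t_1<\dots<t_n$. For $i\le j$, let

$$\ell_{ij}(x)=t_it_j-(t_i+t_j)x.$$

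These are the chords and tangents of the parabola $\Gamma_0:y=-x^2$ at the stations. Choose the $t_i$ so that

- (a) the sums $t_i+t_j$, $i\le j$, are distinct;
- (b) no three lines $\ell_{ij}$ with pairwise disjoint index sets are concurrent.

This can be done greedily. Two earlier lines with disjoint indices cross off $\Gamma_0$. At most two values of the next station send its tangent, or its chord to a given earlier station, through that crossing. Thus (a) and (b) exclude $O(n^5)$ values at each step, and $t_n=n^{O(1)}$.

**Step 2. Sites and wire polygons.** Let $h$ be small, with $1/h$ an integer, and let $\Gamma_1$ be the parabola $y=h-x^2$. Each variable receives a *site* on one of the two parabolas. A variable at station $t$ that is not on a beam has site $(t,-t^2)$.

For a beam from $t$ to $t'$, put $\theta=t'-t$, $\delta=h/\theta$ and $D=\theta^2/h-1$. Its sites are:

| Variable | $A$ | $B$ | $C$ | $E$ |
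|---|---|---|---|---|
| Abscissa | $t-\delta/2$ | $t+\delta/2$ | $t'-\delta/2$ | $t'+\delta/2$ |
| Parabola | $\Gamma_1$ | $\Gamma_0$ | $\Gamma_0$ | $\Gamma_1$ |

They are collinear because $\delta\theta=h$, and their spacings are $\delta,D\delta,\delta$. An absent variable has no site.

Identify each wire with the line through its sites. A *site tangent* is the tangent to the relevant parabola at a site. Colour the wires with at most $W$ colours so that wires of one colour have disjoint intervals of stations. The minimum of the lines of one colour is a *wire polygon*. For small $h$:

- (P1) Wire slopes are distinct and differ from the slopes of site tangents. Every wire passes at least $1/8$ below $\Gamma_0$ somewhere between its sites.
- (P2) At and between its sites, a wire is the unique lowest line of its colour.
- (P3) A breakpoint of a wire polygon lies on no third wire and on no site tangent.
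- (P4) Among wires and site tangents, a site lies only on its own.

To see this, let $h\to0$, so that the lines converge to lines $\ell_{ij}$. Properties (P1) and (P2) follow from (a) and $\ell_{ij}(x)+x^2=(x-t_i)(x-t_j)$. Property (P3) follows from (b), since distinct lines sharing an index meet only on $\Gamma_0$. For (P4), the limit excludes lines not incident with the station. If the station has a second site, the only line through both is the beam.

**Step 3. Encoding the constraints.** Add a small $\nu>0$ to the right side of every link. Then lower all $A$-lists and raise all $E$-lists by a much smaller amount. Corresponding selections satisfy the same constraints as before, and no constraint can now hold with equality.

For a variable $X$ with site abscissa $a$, let $\rho$ be the distance from $a$ to the midpoint $(t+t')/2$ of its beam, or $\rho=1$ if it has none. Represent a value $\xi$ by the point $P_X(\xi)$ of its parabola with abscissa $a+\varepsilon\xi/(2\rho)$, where $\varepsilon$ is chosen below. Its height above a wire of slope $-2\mu$ through the site is

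$$\varepsilon\xi(\mu-a)/\rho+O(\varepsilon^2).$$

On a beam, these heights are $\varepsilon(A,B,-C,-E)+O(\varepsilon^2)$. To leading order, concavity is (1).

On a link $X\le\kappa X'+\nu$, the leading terms are $\varepsilon\alpha X$ and $-\varepsilon\alpha'X'$ with $\alpha,\alpha'>0$. Take a base point at fraction $\lambda\in(0,1)$ of the segment between the sites. Put a data point, the *pivot*, at height $\varepsilon(1-\lambda)\alpha\nu$ above it. To leading order, the three points are concave if and only if

$$X\le\frac{\lambda\alpha'}{(1-\lambda)\alpha}X'+\nu.$$

Choose $\lambda$ so that the coefficient is close enough to $\kappa$ to preserve all strict comparisons on the lists. Also require that the base point lie on no other wire or site tangent, and that its abscissa differ from those of all sites and other pivots.

For small $\varepsilon$ we obtain:

- (P5) Choose a list value for each variable of a wire, and any point within $O(\varepsilon^2)$ of each representing point. These points, together with the pivot in the case of a link, form a concave set if and only if the values satisfy the wire.

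Choose $\Lambda\ge3t_n$ so that all crossings among wires and site tangents have abscissas in $(-\Lambda+1,\Lambda-1)$. By (P3), no wire polygon on $I$ is supported by a site tangent or by a wire of another colour.

Give all wire polygons a tolerance $\gamma$ such that $\Lambda\gamma$ is small compared with the positive gaps obtained so far. These are the gaps between slopes, between parallel support lines, and between sites or pivot bases and the lines or vertices they avoid. None depends on $\varepsilon$, which we choose after $\gamma$.

**Step 4. Selection gadgets.** Let $X$ lie on $d$ wires and have values $\xi_1<\dots<\xi_p$. For each $i\in[p]$, take a *layer* of $d$ tangents to its parabola, with contact abscissas

$$\tau_{il}=a+\frac{\varepsilon\xi_i}{2\rho}+\begin{cases}\varepsilon^2l,&i\text{ odd},\\ \varepsilon^2dl,&i\text{ even},\end{cases}\qquad l\in[d].$$

The gadget of $X$ has three kinds of base points:

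- the *contact points* of these tangents;
- the *crossing points* of every pair of tangents in consecutive layers;
- the *end points*, one on each first-layer tangent at abscissa $\tau_{1l}-\varepsilon^3$, and one on each last-layer tangent at $\tau_{pl}+\varepsilon^3$.

Contact points are data points as they stand. Crossing and end points become data points after being raised by a small $\omega\in(0,\varepsilon^6]$.

All these abscissas are distinct, because the numbers $l+dl'$ are distinct. We claim that every chord between two points of the gadget has slope within $O(\varepsilon)$ of that of the site tangent. Group the contact and end points by layer, and the crossing points by pair of layers. The claim follows from these bounds:

| Two points in | Horizontal distance | Difference of heights above the parabola |
|---|---|---|
| different groups | $\Omega(\varepsilon)$ | $O(\varepsilon^2)$ |
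| one group of crossings | at least $\varepsilon^2/2$ | $O(\varepsilon^3)$ |
| one layer | at least $\varepsilon^3$ | $O(\varepsilon^6)$ |

Sort the tangents of all gadgets on $\Gamma_0$ by contact abscissa and colour them cyclically with $2\bar d$ new colours. Do the same on $\Gamma_1$ with $2\bar d$ further colours. Each colour in use defines an *auxiliary polygon*, the minimum of its lines. Let $K\le W+4\bar d$ be the total number of polygons.

A tangent at $\tau$ has height $(x-\tau)^2$ above its parabola, and two consecutive layers have pairwise different colours. Hence every tangent is the unique lowest line of its colour at each of its base points. Among the chosen tangents to that parabola, a crossing base point lies on exactly two, and any other base point on exactly one.

**Step 5. Applying Lemma 2.** Give the auxiliary polygons a tolerance $\gamma'$, chosen small after $\varepsilon$, and then choose $\omega$.

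Condition (R1) follows from (P1) and the distinctness of contact abscissas. For a wire edge, (R2) follows from Step 3 and (P1), since auxiliary polygons lie on or above $\Gamma_0$. For an auxiliary edge and a wire polygon, it follows from Step 3, since the edge is within $O(\varepsilon)$ of a site tangent.

It remains to show that an auxiliary tangent, with contact abscissa $\tau$, supports no other auxiliary polygon $w$. Then (R2) holds for small $\gamma'$. The polygon $w$ is strictly above the contact point, except possibly when the tangent belongs to $\Gamma_1$ and $w$ belongs to $\Gamma_0$.

In that case let $\tau_1<\tau<\tau_2$ be the neighbouring contacts of $w$. If one is missing, replace it by the mirror image of the other in the corresponding end of $I$. The support line of $w$ with slope $-2\tau$ lies $(\tau-\tau_1)(\tau_2-\tau)$ above the tangent to $\Gamma_0$ at $\tau$. We must show that this product is not $h$.

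Let $t$ be the station of $\tau$ and $t'$ the other end of its beam, so that $\theta=|t'-t|$. If neither neighbour is at station $t$, the product exceeds $1/4>h$. Otherwise one factor is $h/\theta+O(\varepsilon)$. The other either exceeds $2\theta$, in the mirrored case, or is close to $|t-t''|$ for a station $t''$ on the side of $t$ opposite to $t'$. By (a), the integers $|t-t''|$ and $\theta$ differ. So the product is not $h$.

Lemma 2 now supplies $F_1,\dots,F_K$. Our point set consists of these sets, the pivots and the gadget points.

**Step 6. Proof of (i).** Consider a partition into $K$ concave sets, numbered as in Lemma 2(i). The tolerances and (P4) have three consequences:

- A pivot belongs to the class of its link.
- A gadget point belongs to the class of one of the $d$ wires of its variable, or to the class of one of the one or two tangents that define it.
- A wire class contains at most one point of a gadget, because its slope there differs from the slopes of all chords of the gadget.

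Fix a gadget, and call its points in wire classes *removed*. At most $d$ points are removed. A *route* chooses one tangent from each layer. Its points are the contact points of these tangents, their consecutive crossing points, and the two end points.

Every route contains a removed point. Suppose that one does not. Each of its tangents then has its contact point in its own class. That class cannot contain both neighbouring raised points of the route, since heights $\omega,0,\omega$ above a line violate concavity. The first tangent must take the left end point, so the second must take the first crossing point. Continuing, the last tangent must take the raised point to its left. It must also take the right end point, a contradiction.

A contact or end point lies on a fraction $1/d$ of the routes. A crossing point lies on a fraction $1/d^2$, and crossing points exist only when $d\ge2$. Hence exactly $d$ points are removed, and none is a crossing point. They must meet all $d$ tangents of some layer $i$, since otherwise a route would avoid them.

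Thus every wire of $X$ takes exactly one point of the gadget, and all take it from the same layer $i$. Set $X=\xi_i$. These points are within $O(\varepsilon^2)$ of $P_X(\xi_i)$, so (P5) shows that the selection is feasible. If no renumbering is needed, the indicator of $X=\xi_i$ is the number of contact and end points of layer $i$ in the class of any fixed wire of $X$.

**Step 7. Proof of (ii).** Take a feasible selection. If $X=\xi_i$, give the $d$ contact points of layer $i$ to the $d$ wires of $X$, one each. Give every pivot to its link. By (P5), the points of each wire $\ell$ lie on $\ell+\varphi_\ell$ for a concave function $\varphi_\ell$ that is $O(\varepsilon)$ on $I$.

A tangent $\ell$ with contact abscissa $\tau$ is treated as follows:

| Layer | Points taken | $\varphi_\ell(x)$ |
|---|---|---|
| before $i$ | its contact point and its raised points to the left | $\omega\min\{1,(\tau-x)/\varepsilon^3\}$ |
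| $i$ | all its raised points | $\omega$ |
| after $i$ | its contact point and its raised points to the right | $\omega\min\{1,(x-\tau)/\varepsilon^3\}$ |

This assigns every gadget point exactly once. Let $f_k$ be the minimum of $\ell+\varphi_\ell$ over the lines of colour $k$. It is concave and within $\gamma_k^2$ of polygon $k$, because $\varepsilon$ was chosen after $\gamma$, and $\omega$ after $\gamma'$.

At each assigned point, the relevant line is lowest in its colour by more than $2\gamma_k^2$, and the point is at least $5\gamma_k$ from the vertices. Thus $f_k$ passes through it. By Lemma 2(ii), these points together with $F_k$ form a concave set.

**Step 8. Size.** There are $O(\bar dL)$ edges and $O(\bar d^2L)$ gadget points, which gives the stated number of points.

Each choice of a small parameter must satisfy polynomially many inequalities. Each inequality compares rational functions of bounded degree in that parameter and boundedly many earlier numbers, and holds for all small positive values. The parameter can therefore be taken of the form $Q^{-O(1)}$.

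Every other choice avoids polynomially many values in an interval, and can be made on a grid of mesh $Q^{-O(1)}$. We use one common grid for all marked slopes, so the sums defining the flags also have short encodings. The number of rounds of choices is bounded, which gives the claims on bits and time. $\square$

## EC.5. Proof of Theorem 1

Take the layout from Lemma 1, its beam parameters from Lemma 3, and then the lists from Lemma 1. Lemma 3 gives $M(rm)^{O(1)}$ points and a number $K'\le r+O(1)$. A partition into $K'$ concave sets exists exactly when the table problem has a solution. There are at least $\max(M,rm)$ points, so the coordinates have $O(\log N)$ bits.

Map the abscissas increasingly and affinely into $[0.4,0.6]$. Then replace each ordinate $y$ by $x+0.1+\beta y$, where $x$ is the new abscissa and $\beta>0$ is small. This preserves concave sets in both directions. We may assume that all chord slopes lie in $[0.9,1.1]$, and that each new ordinate exceeds its abscissa by an amount in $[0.09,0.11]$.

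The slope from $(0,0)$ to any point is then at least $1.15$, and the slope from any point to $(1,1)$ lies in $(0,0.85]$. Hence a subset lies on a function in $\mathscr U^c$ if and only if it is concave.

Choose $c_0$ large enough for all bounds, and let $K=r+c_0$. Add $K-K'$ scores with increasing abscissas in $(0.3,0.4)$ and decreasing ordinates in $(0.8,0.9)$. Each can be fitted alone, and monotonicity prevents it from sharing a state with another score. This proves (i).

For (ii), take the face on which $F_k$ is assigned to state $k$ for $k\le K'$ and the added scores are assigned to the remaining states in order. Apply Lemma 3 to the variables $S_j$. $\square$

## EC.6. Proof of Theorem 2

Consider Set Cover with $M$ sets, $m$ elements and budget $2r$. An odd budget is made even by adding an element and a set containing only that element. Let $\chi_{jg}(v)$ indicate that set $v$ contains element $j$, and let $Y_j=[2r]$. Theorem 1 gives (i).

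Next consider a $q$-CNF formula with $n$ variables and $n^{O(q)}$ clauses. Fix $r$ and split the variables into $2r$ groups, whose truth assignments are indexed by $[M]$ with $M=2^{\lceil n/(2r)\rceil}$. Let $\chi_{jg}(v)$ indicate that assignment $v$ of group $g$ satisfies clause $j$, and let $Y_j=[2r]$. Theorem 1 produces an equivalent instance of (FIT) with $N\le Mn^{O(q)}$, in time $M^{c_0}n^{O(q)}$.

For any $\delta>0$, an $f(K)N^{o(K)}$ algorithm would solve 3-SAT in time $O(2^{\delta n})$ once $r$ is large. This proves (ii).

For (iii), put $c=2c_0+1$ and $r=K-c_0$. Then $2K-c=2r-1\ge c_0$. An $O(N^{2K-c})$ algorithm would solve $q$-SAT in time

$$M^{2r-1}n^{O(qr)}=2^{(1-1/(2r))n}\,n^{O(qr)}$$

for every $q$, contrary to SETH.

Finally, a finite-factor approximation of (BF) or (UB) detects whether the optimal value is zero, and so decides (FIT). $\square$

## EC.7. Proof of Theorem 3

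Kaibel and Weltge [11], sharpening Fiorini et al. [9], prove that every linear formulation of $\operatorname{conv}\{bb^\top:b\in\{0,1\}^p\}$ has size at least $1.5^p$.

Let $r=K-c_0$, $M=2^n$ and $p=2rn$, and identify $v\in[M]^{2r}$ with $b\in\{0,1\}^p$. For each pair $l\le l'$, introduce an index $j$ with $S_j(v)=b_l+b_{l'}$ and $Y_j=\{0,1,2\}$. This is a table problem in which every $v$ is a solution, and $\mathbb 1[S_j(v)=2]=b_lb_{l'}$.

By Theorem 1(ii), a face of the assignment polytope maps linearly onto the polytope above. Passing to a face or a linear image does not increase the size of a formulation. The size is therefore at least

$$1.5^{2rn}=M^{2r\log_21.5}.$$

Since $N\le M(rn)^{O(1)}$ and $2\log_21.5>1.169$, this exceeds $N^{1.16r}$ for large $n$. $\square$

## EC.8. Proof of Corollary 1

Use the points and the number $K'$ from the first paragraph of EC.5. Replace each ordinate $y$ by $y-\beta x^2$, with $\beta>0$ smaller than every positive second divided difference of the points. Concave triples become strictly concave, and all other triples remain strictly convex.

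Add $2K'$ points with fixed distinct abscissas on a horizontal line far below the set. A polynomially large depth suffices for the following two facts:

- A strictly concave subset, together with any two added points, is in strictly convex position.
- The middle point of a strictly convex triple lies inside the triangle formed by its two outer points and any added point.

By the first fact, a partition into $K'$ concave sets gives the required cover. Conversely, a set in strictly convex position contains at most two added points, so each set of a cover by $K'$ sets contains exactly two. By the second fact, its remaining points form a concave set. The reductions for parts (i) and (ii) in EC.6 complete the proof. $\square$
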